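# The Cost of Training a Gaussian-Kernel SVM to Fixed Accuracy: Almost-Linear Time in High Dimension, and Barriers Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to train a Support Vector Machine (SVM) with the Gaussian kernel on $m$ arbitrary examples in $R^n$, with regularization $C=1/m$, no bias term and any fixed additive accuracy. We give a randomized solver that takes $m^{o(1)}(mn+m^{5/3})$ arithmetic operations, for every bandwidth and any number of support vectors. For $n\ge m^{2/3}$ this is optimal up to the factor $m^{o(1)}$. Two reductions address lower dimensions. Improving the exponent $5/3$ in dimension $O(m^{1/3})$ would speed up the approximate evaluation of cubic forms. In any dimension $m^a$, $a>0$, an exponent below $3/2$ would improve on the known algorithms for the light bulb problem; our exponent tends to $25/16$ as $a\to0$. The running times are asymptotic and rely on fast matrix multiplication.

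## 1. Introduction

A linear SVM can be trained to fixed accuracy in a few passes over the data. A kernel SVM is commonly taken to need time quadratic in the number of examples. Hazan, Man and Shashua [10] start from that premise. Their Parallel Decomposition Solver (PDS) spreads the work over $k$ nodes, each handling up to $m^2/k$ kernel entries. They emphasize the difficult instances, with a Gaussian kernel, $C$ of order $1/m$, and a large fraction of the examples becoming support vectors.

We ask how much work these instances require in total. For $C=1/m$ and fixed additive accuracy we show the following.

(i) Time $m^{o(1)}(mn+m^{5/3})$ suffices, with no assumption on the data or the bandwidth. For $n\ge m^{2/3}$ this matches the cost of reading the data, which is unavoidable.

(ii) The exponent $5/3$ is optimal in dimension $O(m^{1/3})$, unless a cubic form in $O(d)$ variables can be approximately evaluated at $d^3$ random points in time $d^{5-\Omega(1)}$.

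(iii) In dimension $m^a$, with $a>0$ small, time $m^{25/16+a/2+o(1)}$ suffices. Training in that dimension is at least as hard as the light bulb problem, whose best known exponent is $3/2$.

The barriers in (ii) and (iii) are reductions and not unconditional lower bounds. The solver depends polynomially on $1/\epsilon$, and we make no claim about its practical speed.

### 1.1. Previous Work

Four lines of work bear on the question.

**Decomposition and gradient methods:** PDS [10] and kernel Pegasos [20] evaluate order $m^2$ kernel entries on the instances above. Cesa-Bianchi et al. [6] prove lower bounds for methods that see the data only through such entries.

**Explicit features:** random Fourier features [18] can be computed in nearly linear time per example [14]. The sketches of Ahle et al. [1] need about as many features as the statistical dimension. Either count can be $\Omega(m)$ when $C=1/m$, so writing the features down is already quadratic.

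**Fast kernel summation:** the fast Gauss transform [8] is exponential in $n$. Density estimation gives subquadratic products with nonnegative vectors [19], but SVM coefficients have both signs. Indyk et al. [11] handle signed vectors in time $\tilde O(nm^{1.89}/\epsilon^2)$, provided the kernel entries sum to $O(m)$.

**Hardness:** Backurs et al. [5] show that kernel SVM needs almost quadratic time under the Strong Exponential Time Hypothesis. Their result requires superpolynomially small error. The reductions below apply at constant error.

Our solver borrows several tools. These are the combination formula of Smolyak [22], used for sampling in [9]; polynomial evaluation by matrix products [15, 24, 12]; tensor sketches [17, 3, 1]; local expansions [8]; region growing [4]; and the last-iterate argument of Shamir and Zhang [21].

## 2. MLS: a Multilevel Solver for Kernel SVM

Let $(x_i,y_i)\in R^n\times\{-1,1\}$, $i=1,\dots,m$. After rescaling the data, the kernel is $K(x,x')=e^{-\|x-x'\|^2/2}=\langle\phi(x),\phi(x')\rangle$. Write $w(x)=\langle w,\phi(x)\rangle$. The objective is

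$$F(w)=\frac C2\|w\|^2+\frac1m\sum_{i=1}^m\max(0,1-y_iw(x_i)).\tag{1}$$

An *$\epsilon$-solver* is a randomized algorithm that outputs $v\in R^m$ such that $w=\sum_iv_i\phi(x_i)$ satisfies $\mathbb EF(w)\le\min F+\epsilon$.

We count operations on real numbers, including exponentials, square roots, rounding and random sampling. A factor $S^{o(1)}$ means that for every $\delta>0$ there is an algorithm with the factor $O(S^\delta)$.

Let $\omega(a,b,c)$ be the exponent of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix. This function is symmetric and convex. We use the bounds

$$\omega(1,1,\tfrac12)=2,\qquad\omega(2,1,1)\le\tfrac{25}8,\tag{2}$$

proved in [23, 13] following the bound $\omega(1,1,1)\le9/4$ of [16].

**Theorem 1.** *Let $0<C\le1$ and $0<\epsilon\le1/2$. Put*

$$S=m+\frac1{C\epsilon^2},\qquad\tau(M)=n+\min\{M^{2/3},\,M^{9/16}n^{1/2}\}.$$

*There is an $\epsilon$-solver for eqn. 1 that runs in time $S^{1+o(1)}\tau(S)$.*

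With only the older bound $\omega(1,1,0.32)=2$ of [25], the same proof gives $\tau(M)=n+M^{0.76}$. We assume throughout that $S$ exceeds a suitable constant.

The solver rests on a summation routine that has the accuracy of $M$ random features but spends only about $\tau(M)$ operations per point.

**Proposition 1.** *There is a preprocessing step, taking time $mnS^{o(1)}$ and failing with probability at most $S^{-10}$, after which the following holds. Let $M\le S^2$, and let $f=\sum_iv_i\phi(x_i)$ have at most $M$ nonzero coefficients. There is a random function $\tilde f$ on the training set with*

$$\Big(\frac1m\sum_i\mathbb E\big(\tilde f(x_i)-f(x_i)\big)^2\Big)^{1/2}\le\frac{\|f\|}{\sqrt M}+3S^{-20}\|v\|_1,\tag{3}$$

*any $M$ values of which can be computed in time $M\tau(M)S^{o(1)}$. The function $\tilde f$ does not depend on which values are requested.*

The routine works on batches, whereas stochastic gradient descent needs one margin at a time. We therefore arrange the steps in a binary tree. Whenever a left subtree is complete, its effect on the whole right subtree is computed in one batch.

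Set $\gamma=\epsilon/(40\ln S)$ and $\beta=1-\gamma C$. Let $T=2^L$ be the least power of two with $T\ge2\ln(2/\epsilon)/(\gamma C)$.

**Algorithm 1 (MLS).** *Draw $i_0,\dots,i_{T-1}$ independently and uniformly from $\{1,\dots,m\}$. Set $w_0=0$ and $g_0=\dots=g_{T-1}=0$.*

1. For $t=0,\dots,T-1$:

   (a) Local update:
   $$w_{t+1}\leftarrow\beta w_t+\gamma\,\mathbf 1[y_{i_t}g_t<1]\,y_{i_t}\phi(x_{i_t}).$$

   (b) Integration, if $b=t+1<T$. Let $B$ be the largest power of two dividing $b$. Apply Prop. 1, with fresh randomness and $M=\lceil36L^2B/\gamma\rceil$, to $\Delta_b=w_b-\beta^Bw_{b-B}$. For $j=b,\dots,b+B-1$ set
   $$g_j\leftarrow g_j+\beta^{j-b}\tilde\Delta_b(x_{i_j}).$$

Output: the coefficients of $w_{T-1}$.

The function $\Delta_b$ involves only the last $B$ examples. Step (a) takes constant time, since the common factor $\beta^t$ can be stored separately. We construct the routine of Prop. 1 in two stages.

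### 2.1. Polynomial Kernels

Let $\kappa$ be a positive semidefinite kernel with unit diagonal. For a random function $Q(x,x')$, let $\|Q\|_\kappa$ be the least $\sigma$ such that

$$\mathbb E\Big(\sum_jv_jQ(x,x_j)\Big)^2\le\sigma^2\sum_{j,j'}v_jv_{j'}\kappa(x_j,x_{j'})$$

for every $x$ and every finite weighted point set. This is a seminorm, and $\|\kappa\|_\kappa\le1$. For independent $Q$ and $Q'$, the Schur product theorem gives

$$\|QQ'\|_{\kappa\kappa'}\le\|Q\|_\kappa\|Q'\|_{\kappa'}.\tag{4}$$

Suppose $U_i$ and $V_i$ estimate $\kappa$ and $\kappa'$ with about $2^i$ features and error $2^{-i/2}$. Consider

$$Q=\sum_{i=0}^jU_iV_{j-i}-\sum_{i=0}^{j-1}U_iV_{j-1-i}.\tag{5}$$

All first-order errors cancel, except those of $U_j$ and $V_j$. So $Q$ estimates $\kappa\kappa'$ with error about $2^{-j/2}$. Each of its terms has about $2^j$ features arranged as a tensor product, and such features can be applied by matrix multiplication without being written down. Iterating eqn. 5 gives the following result, proved in Appendix A.

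**Lemma 1.** *Let $\kappa(x,x')=\langle x,x'\rangle^\ell$ on the unit sphere, with $\ell=O(\log S)$, and let $1\le M\le S^3$. There is a random $Q$ with $\|Q-\kappa\|_\kappa\le M^{-1/2}$ such that a sum $\sum_jv_jQ(\cdot,x_j)$ of at most $B$ terms can be evaluated at $B$ points in time $(B+M)\tau(M)S^{o(1)}$.*

### 2.2. Arbitrary Bandwidth

Fix a center $z$ and let $\hat x$ be the unit vector along $x-z$ (any unit vector if $x=z$). Then

$$K(x,x')=\sum_{\ell\ge0}p_\ell(x)p_\ell(x')\langle\hat x,\hat x'\rangle^\ell,\qquad p_\ell(x)^2=e^{-\|x-z\|^2}\frac{\|x-z\|^{2\ell}}{\ell!}.\tag{6}$$

Within distance $O(\sqrt{\log S})$ of $z$, only degrees $O(\log S)$ matter. We cover the data by cells of this radius whose truncated feature spaces fall into $S^{o(1)}$ nearly orthogonal families. The cells then share the squared norm of $f$, so they can also share one budget of $M$ features. Appendix B gives the construction and proves Prop. 1.

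## 3. Convergence Rate Analysis

Short blocks receive few features in Algorithm 1. This is sufficient because the iterate moves little during a short block: $\mathbb E\|\Delta_b\|^2\le9\gamma B$. The bound on the movement and the bound on the margin errors depend on each other. Appendix C proves them together and obtains the following.

**Lemma 2.** *If the preprocessing succeeds, then $\mathbb EF(w_{T-1})\le\min F+3\epsilon/4$.*

**Proof of Theorem 1:** There are $L$ block lengths. For each of them, the values of $M$ used in step (b) sum to $O(L^2T/\gamma)=S^{1+o(1)}$. Prop. 1 then gives the running time.

If the preprocessing fails and this time is exceeded, we stop and output $0$. Every output has $\|w\|\le1/C$ and hence $F(w)\le3/C$. Failure therefore adds at most $3S^{-10}/C\le\epsilon/4$ to the expectation. □

## 4. Lower Bounds

In this section $C=1/m$ and $\epsilon$ is a constant. The proofs are in Appendix D.

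**Proposition 2.** *For $n\ge2$ and a small enough absolute constant $\epsilon$, every $\epsilon$-solver reads $\Omega(mn)$ input entries in expectation on some input.*

Theorem 1 is thus optimal up to $m^{o(1)}$ when $n\ge m^{2/3}$. The next result concerns the term $m^{5/3}$.

For a tensor $W\in\{-1,1\}^{[d]^\ell}$ and $z=(z^1,\dots,z^\ell)\in\{\pm d^{-1/2}\}^{\ell d}$, put

$$W(z)=\sum_{j\in[d]^\ell}W_j\,z^1_{j_1}\cdots z^\ell_{j_\ell}.$$

For uniform $z$ we have $\mathbb EW(z)^2=1$.

**Theorem 2.** *For every $\ell\ge2$ and $\eta>0$ there is $\epsilon>0$ with the following property. Suppose an $\epsilon$-solver runs in time $O(m^\rho)$ in dimension $O(m^{1/\ell})$, where $\rho\ge1+1/\ell$. Then, given any $W$ and $d^\ell$ independent uniform points $z$, one can estimate the values $W(z)$ in time $O(d^{\ell\rho})$ so that the expected fraction of errors exceeding $\eta$ is at most $\eta$.*

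For $\ell=3$, any $\rho<5/3$ gives time $d^{5-\Omega(1)}$. We know of no such algorithm, even if square matrices could be multiplied in quadratic time.

Tensor networks, which capture the usual algorithms based on matrix multiplication, cannot achieve it. By [2], the cost of a network is at least the largest flattening rank along some binary tree whose leaves are the inputs and the output. Here the inputs are $W$ and three arrays of vectors. One of the two other branches at the neighbor of the leaf $W$ contains at least two of the arrays. The flattening at that branch has at least $d^3\cdot d^2$ nonzero singular values, all equal. Its rank therefore remains $\Omega(d^5)$ under any small relative error in Frobenius norm. This is evidence about the evaluation problem only, since an SVM solver need not be a tensor network.

The *light bulb problem* with correlation $\varrho$ presents $N$ uniform sign vectors. They are independent except for one hidden pair, whose coordinates agree independently with probability $(1+\varrho)/2$. The task is to find the pair.

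**Theorem 3.** *For every $a>0$ and $\varrho\in(0,1)$ there is $\epsilon>0$ with the following property. Suppose an $\epsilon$-solver runs in time $O(m^\rho)$ in dimension $O(m^a)$, where $\rho\ge1+a$. Then the light bulb problem with correlation $\varrho$ can be solved with probability $1-o(1)$, from $O(N^a\log N)$ coordinates, in time $O(N^\rho\log N)$.*

To our knowledge, the best exponent that holds for all constant $\varrho$ is $\frac23\omega(1,1,1)$ [12], which now stands at $3/2$. Every known method with an exponent below $2$ that is uniform in $\varrho$ uses fast matrix multiplication or a similar tensor identity, beginning with [24]. Theorem 3 thus helps to explain why conventional solvers remain quadratic in the worst case.

## 5. Summary

At $C=1/m$ and fixed accuracy, a Gaussian-kernel SVM can be trained in time $m^{o(1)}(mn+m^{5/3})$, however dense the support vectors are. Up to $m^{o(1)}$, this is optimal for $n\ge m^{2/3}$. It stays optimal down to dimension of order $m^{1/3}$, unless cubic forms can be evaluated faster than is now known. In dimension $m^a$, our exponent tends to $25/16$ as $a\to0$, and going below $3/2$ requires progress on the light bulb problem. Closing that gap remains open.

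## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

[2] P. Austrin, P. Kaski, and K. Kubjas. Tensor network complexity of multilinear maps. *Theory of Computing*, 18, 2022.

[3] H. Avron, H. Nguyen, and D. Woodruff. Subspace embeddings for the polynomial kernel. *NIPS*, 2014.

[4] B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

[5] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NIPS*, 2017.

[6] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.

[7] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

[8] L. Greengard and J. Strain. The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*, 12, 1991.

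[9] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 132, 2016.

[10] T. Hazan, A. Man, and A. Shashua. A parallel decomposition solver for SVM: distributed dual ascend using Fenchel duality. *CVPR*, 2008.

[11] P. Indyk, M. Kapralov, K. Sheth, and T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. *ICLR*, 2025.

[12] M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*, 14, 2018.

[13] B. Li. Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175, 2026.

[14] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[15] M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. *ESA*, 2004.

[16] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

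[17] N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

[18] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[19] R. Shah, S. Silwal, and H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.

[20] S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: primal estimated sub-gradient solver for SVM. *ICML*, 2007.

[21] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

[22] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 4, 1963.

[23] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[24] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62, 2015.

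[25] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.

## A. Derivation of the Multilevel Estimator

We prove Lemma 1. The case $\ell=0$ is trivial.

**Plain sketches.** The degree-two TensorSketch $\Theta$ into $R^D$ preserves squared norms in expectation and satisfies $\mathrm{Var}\|\Theta u\|^2\le11\|u\|^4/D$ [17, 3]. By Minkowski's inequality, the same holds for $\Theta\otimes I$.

As in [1], compose $\ell$ independent such maps, absorbing one tensor factor at a time. The composition $\Theta$ preserves squared norms in expectation, and $\mathbb E\|\Theta u\|^4\le(1+11/D)^\ell\|u\|^4$. Take $D=\Lambda2^j$, where $\Lambda=O(\log S)$ is at least $22\ell$. Polarization gives

$$\mathbb E\big(\langle\Theta u,\Theta u'\rangle-\langle u,u'\rangle\big)^2\le2^{-j}\|u\|^2\|u'\|^2.$$

Hence the *plain sketch of level $j$*, namely $\langle\Theta x^{\otimes\ell},\Theta x'^{\otimes\ell}\rangle$, has error at most $2^{-j/2}$ in our seminorm. Its features take time $O(\ell(n+D\log D))$ per point.

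**Recursion.** Let $J=\lceil\sqrt{\log S}\rceil$ and $j_{\max}=\lceil4\log_2S\rceil$. For $j\le j_{\max}$ define $Q_{\ell,j}$ as follows.

- If $j\le J$, use the plain sketch of level $j$.
- If $j>J$ and $\ell=1$, use the plain sketch when $\Lambda2^j<n$, and the exact linear kernel otherwise.
- If $j>J$ and $\ell>1$, use eqn. 5 with independent copies $U_i=Q_{\lceil\ell/2\rceil,i}$ and $V_i=Q_{\lfloor\ell/2\rfloor,i}$.

Put $A=3(j_{\max}+1)$ and $h=\lceil\log_2\ell\rceil\,j/J$. We claim that:

- the error of $Q_{\ell,j}$ is at most $A^h2^{-j/2}$;
- $Q_{\ell,j}$ is a signed sum of at most $A^h$ terms;
- each term is a product of at most $1+h$ kernels from the first two cases, whose levels sum to at most $j$.

The claim is clear in the first two cases. In the third, write $U_i=\kappa_1+E_i$ and $V_i=\kappa_2+E_i'$. Then

$$Q_{\ell,j}-\kappa_1\kappa_2=E_j\kappa_2+\kappa_1E_j'+\sum_{i=0}^jE_iE'_{j-i}-\sum_{i=0}^{j-1}E_iE'_{j-1-i}.$$

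Since $j>J$, the values of $h$ belonging to the two factors of any product in eqn. 5 sum to at most $h-1$. By eqn. 4 and induction, the error is at most

$$(2+(j+1)+\sqrt2\,j)\,A^{h-1}2^{-j/2}\le A^h2^{-j/2}.$$

There are at most $(2j+1)A^{h-1}$ terms, each with at most $2+(h-1)$ factors. This proves the claim.

We have $h=O(\sqrt{\log S}\log\log S)$, so both $A^h$ and $\Lambda^{1+h}$ are $S^{o(1)}$. Some $j$ with $2^j=MS^{o(1)}$ therefore gives error $M^{-1/2}$. In every term, the dimensions of the factors multiply to at most $P=MS^{o(1)}$. Each dimension is at most $\nu=nS^{o(1)}$, and each factor's features take time $nS^{o(1)}$ per point.

**Evaluation.** Split the factors of a term into two groups and take Kronecker products within each group. The term becomes $\langle a(x),a(x')\rangle\langle b(x),b(x')\rangle$, with dimensions $D_1D_2\le P$. We form $Z=\sum_jv_ja(x_j)b(x_j)^\top$ and then the values $a(x)^\top Zb(x)$. For a batch of $P$ points, each of these steps is dominated by one matrix product with sides $P,D_1,D_2$.

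Suppose first that some factor has dimension $r\ge P^{2/3}$, and put it in a group alone. The other group has dimension at most $\sqrt r$. By eqn. 2, every $r$ points cost $r^{2+o(1)}$. This is $nS^{o(1)}$ per point.

Otherwise both groups can be given dimension at most $P^{2/3}$. If a factor has dimension at least $P^{1/3}$, isolate it. If none does, collect factors until their product exceeds $P^{1/3}$ or none remain. The cost is then at most $P^{\omega(1,b,1-b)+o(1)}$ for some $b\in[1/3,2/3]$. By convexity, symmetry and eqn. 2,

$$\omega(1,b,1-b)\le\omega(1,\tfrac23,\tfrac13)\le\tfrac13+\omega(\tfrac23,\tfrac23,\tfrac13)=\tfrac53.$$

For the other bound in $\tau$, collect factors until their product reaches $\sqrt{P/\nu}$ or none remain. Both groups have dimension at most $\sqrt{P\nu}$, and the smaller has dimension at most $\sqrt P$. By eqn. 2 the cost is at most $\sqrt\nu\,P^{25/16+o(1)}$. □

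## B. Derivation of the Summation Routine

We prove Prop. 1. Fix a small $\delta>0$.

**Neighborhoods.** Locality-sensitive hashing [7] provides a constant $c=c(\delta)\ge1$ with the following property. For any radius $r$, one can compute $O(S^\delta)$ partitions of the training set in time $mnS^{O(\delta)}$. Except with probability $S^{-11}$, every part has diameter at most $cr$, and any two points within distance $r$ share a part.

Let $N_r(z)$ be the union of the parts containing the training point $z$. It contains all training points within distance $r$ of $z$ and none beyond distance $cr$. It can be listed in time $O(S^\delta)$ per element, also after deletions. We use a constant number of radii.

**Cells.** Put $r_i=(15c^2)^i\sqrt{20\ln S}$. We assign points to cells in rounds. A round starts with $U$ equal to the set of unassigned points and repeats the following until $U$ is empty.

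1. Pick $z\in U$. Find the least $i\ge0$ with $|N_{r_{i+1}}(z)\cap U|\le S^\delta|N_{r_i}(z)\cap U|$. Since $m\le S$, we have $i\le1/\delta$.
2. Create the *cell* $N_{r_i}(z)\cap U$, with center $z$, radius $r=cr_i$ and *halo* $N_{7r}(z)$.
3. Remove $N_{r_{i+1}}(z)$ from $U$.

Each round assigns at least an $S^{-\delta}$ fraction of the unassigned points. Color each cell by its round and its index $i$. There are $\chi=O(S^\delta\log S)$ colors.

Centers of one color are more than $15cr$ apart, so their halos are disjoint. Every point therefore lies in at most $\chi$ halos. The construction takes time $mnS^{O(\delta)}$.

**Near orthogonality.** Realize $\phi(x)$ as the function $\xi\mapsto e^{\mathrm i\langle\xi,x\rangle}$ in $L^2$ of the standard Gaussian measure. Let $\Pi_{z,\ell}$ project onto $e^{\mathrm i\langle\xi,z\rangle}$ times the span of the Hermite polynomials of degree $\ell$. The Hermite generating function shows that term $\ell$ of eqn. 6 equals $\langle\Pi_{z,\ell}\phi(x),\phi(x')\rangle$.

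For a cell of radius $r$, put $q=\lceil4r^2\rceil\le5r^2$ and $\Pi_z=\sum_{\ell\le q}\Pi_{z,\ell}$. The numbers $p_\ell(x)^2$ are Poisson probabilities. A Poisson variable $X$ of mean $\mu$ satisfies $\Pr[X>q]\le e^{2\mu-q}$ and $\Pr[X\le2q]\le e^{2q-\mu/2}$. Since $e^{-r^2}\le S^{-20}$,

$$\begin{aligned}\|\phi(x)-\Pi_z\phi(x)\|&\le S^{-20}&&\text{if }\|x-z\|\le r,\\ \|\Pi_z\phi(x)\|&\le S^{-20}&&\text{if }\|x-z\|\ge7r.\end{aligned}\tag{7}$$

Let $z\ne z'$ be centers of one color, and let $R,R'$ be polynomials of degree at most $q$ and norm one. The product $R\bar R'$ has degree at most $2q$. Its norm is at most $3^q$, by the hypercontractive inequality $\|R\|_4\le3^{q/2}\|R\|_2$. Projecting the exponential onto degrees at most $2q$ gives

$$\big|\mathbb E\,e^{\mathrm i\langle\xi,z-z'\rangle}R\bar R'\big|\le3^qe^{q-\|z-z'\|^2/4}\le S^{-20}.$$

Thus $\|\Pi_z\Pi_{z'}\|\le S^{-20}$. The projections of one color therefore sum to an operator of norm at most $1+mS^{-20}\le2$. Summing over colors,

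$$\sum_z\|\Pi_zf\|^2\le2\chi\|f\|^2.\tag{8}$$

**The estimator.** For a cell with $m_z$ points, put $M_z=\lceil2\chi Mm_z/m\rceil$. For each $\ell\le q$, draw $Q_\ell$ from Lemma 1 with parameter $M_z$. For $x$ in the cell, define

$$\tilde f(x)=\sum_{\ell\le q}p_\ell(x)\sum_{j\in\text{halo}}v_jp_\ell(x_j)Q_\ell(\hat x,\hat x_j).$$

Let $f_z=\sum_{j\in\text{halo}}v_j\phi(x_j)$. By Lemma 1 and Cauchy–Schwarz, the root mean square distance of $\tilde f(x)$ from $\langle\Pi_zf_z,\phi(x)\rangle$ is at most

$$M_z^{-1/2}\sum_{\ell\le q}p_\ell(x)\|\Pi_{z,\ell}f_z\|\le M_z^{-1/2}\|\Pi_zf_z\|.$$

By eqn. 7, both $\|\Pi_z(f-f_z)\|$ and $|f(x)-\langle\Pi_zf,\phi(x)\rangle|$ are at most $S^{-20}\|v\|_1$. The root mean square error at $x$ is therefore at most $M_z^{-1/2}\|\Pi_zf\|+3S^{-20}\|v\|_1$. Averaging over the training points and using eqn. 8 gives eqn. 3.

Only cells that contain a requested point are processed. Over these cells $\sum_zM_z=O(\chi M)$, and their halos contain at most $\chi M$ nonzero coefficients in total. Lemma 1 bounds the time by $M\tau(M)S^{O(\delta)}$. □

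## C. Proof of the Convergence Bound

We prove Lemma 2. Write $e_t=g_t-w_t(x_{i_t})$ and $F_t=\mathbb EF(w_t)$.

The binary expansion of $t$ divides $[0,t)$ into at most $L$ blocks $[b-B,b)$. Summing over these blocks,

$$w_t=\sum_b\beta^{t-b}\Delta_b,\qquad g_t=\sum_b\beta^{t-b}\tilde\Delta_b(x_{i_t}).$$

The index $i_t$ is independent of $w_0,\dots,w_t$ and of these functions $\tilde\Delta_b$. We show by induction on $t$ that $\mathbb E|e_t|\le\gamma$. Note that $e_0=0$.

**One step.** Let $h_t(u)=\max(0,1-y_{i_t}u)$. The number $a_t=-y_{i_t}\mathbf 1[y_{i_t}g_t<1]$ is a subgradient of $h_t$ at $g_t$. Hence, for all real $u$,

$$a_t\big(u-w_t(x_{i_t})\big)\le h_t(u)-h_t(w_t(x_{i_t}))+2|e_t|.\tag{9}$$

The update is $w_{t+1}=w_t-\gamma(Cw_t+a_t\phi(x_{i_t}))$. The vector in parentheses has norm at most $2$, because $\|w_t\|\le1/C$. Suppose $\mathbb E|e_t|\le\gamma$. For any $w$ determined before step $t$, expanding the square and applying eqn. 9 gives

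$$\mathbb E\|w_{t+1}-w\|^2\le\beta\,\mathbb E\|w_t-w\|^2-2\gamma(F_t-\mathbb EF(w))+8\gamma^2.\tag{10}$$

**Individual iterates.** Suppose the error bound holds through step $t$. We follow [21]. Let $A_j$ be the mean of $F_{t-j},\dots,F_t$. Summing eqn. 10 with $w=w_{t-j}$ gives $A_j\le F_{t-j}+4\gamma$. Therefore

$$jA_{j-1}=(j+1)A_j-F_{t-j}\le jA_j+4\gamma.$$

It follows that, for every $j\le t$,

$$F_t\le A_j+4\gamma(1+\ln T).\tag{11}$$

Since $A_t\le F_0+4\gamma=1+4\gamma$ and $T\le S^2$, we obtain $F_t\le2$.

**Movement within a block.** Suppose the error bound holds before step $t$. Consider a block $[s,b)$ of length $B$ with $b\le t$. Put $D_j=w_j-\beta^{j-s}w_s$, so that $D_s=0$, $D_b=\Delta_b$ and $D_{j+1}=\beta D_j-\gamma a_j\phi(x_{i_j})$.

Apply eqn. 9 with $u=\beta^{j-s}w_s(x_{i_j})$. By convexity and $h_j(0)=1$,

$$-a_jD_j(x_{i_j})\le1+h_j(w_s(x_{i_j}))+2|e_j|.$$

The right side has expectation at most $1+F_s+2\gamma\le4$. So $\mathbb E\|D_{j+1}\|^2\le\mathbb E\|D_j\|^2+8\gamma+\gamma^2$, and hence $\mathbb E\|\Delta_b\|^2\le9\gamma B$.

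The coefficients of $\Delta_b$ have $\ell_1$ norm at most $\gamma T$. Eqn. 3 and the choice of $M$ now give

$$\mathbb E|e_t|\le L\Big(\frac\gamma{2L}+3S^{-20}\gamma T\Big)\le\gamma.$$

This completes the induction.

**Accuracy.** The minimizer $w^*$ satisfies $\|w^*\|^2\le2/C$. Iterating eqn. 10 gives $\mathbb E\|w_{T/2}-w^*\|^2\le(2\beta^{T/2}+8\gamma)/C$.

Now sum eqn. 10 over $T/2\le t<T$ and use $C\gamma T\ge2$. The mean of these $F_t$ exceeds $\min F$ by at most $\beta^{T/2}+8\gamma\le\epsilon/2+8\gamma$. By eqn. 11,

$$F_{T-1}-\min F\le\epsilon/2+\gamma(12+8\ln S)\le3\epsilon/4.\qquad\square$$

## D. Derivation of the Lower Bounds

With $C=1/m$, the function $mF$ is $1$-strongly convex. The output of an $\epsilon$-solver therefore satisfies

$$\mathbb E\|w-w^*\|^2\le2\epsilon m.\tag{12}$$

**Proof of Prop. 2:** Place $m/2$ pairs of positive examples along the first axis, with spacing $m$. In each pair, independently and with equal probability, the two points either coincide or differ by $10$ in one uniformly chosen other coordinate.

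The kernel between different pairs is negligible. The optimal coefficients of a pair sum to about $1$ in the first case and about $2$ in the second. By eqn. 12, a solver with small $\epsilon$ identifies the case for 99% of the pairs in expectation. Identifying one pair with probability $0.9$ takes $\Omega(n)$ expected reads of its entries, and the pairs are independent. □

The two theorems share a construction that cancels the low-degree part of the kernel.

An *item* is a tuple $u=(u^1,\dots,u^\ell)$ of unit vectors in $R^d$, with a weight $c_u$ that is a positive multiple of $2^\ell$. For each $\sigma\in\{-1,1\}^\ell$, the item contributes $c_u/2^\ell$ copies of the example $\sigma u=(\sigma_1u^1,\dots,\sigma_\ell u^\ell)$ with label $\prod_t\sigma_t$. Put $\psi(u)=2^{-\ell}\sum_\sigma(\prod_t\sigma_t)\phi(\sigma u)$. These vectors have the Gram matrix

$$G(u,u')=e^{-\ell}\prod_{t=1}^\ell\sinh\langle u^t,u'^t\rangle,$$

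whose diagonal entries equal $\lambda=(e^{-1}\sinh1)^\ell$. Given the solver's output $v$, let $\theta_u$ be the sum of $y_iv_i$ over the examples of item $u$.

**Lemma 3.** *Let $0\le\alpha_u\le c_u$ for all $u$. Put $g=G\alpha$ and $\Gamma=\sum_u[c_u(1-g_u)_+-\alpha_u(1-g_u)]$. Then*

$$\mathbb E\,(\theta-\alpha)^\top G(\theta-\alpha)\le4\epsilon m+4\Gamma.$$

**Proof:** The isometries $w(x)\mapsto(\prod_t\sigma_t)w(\sigma x)$ preserve $F$, so they fix $w^*$. Their average is an orthogonal projection that maps the solver's output to $\sum_u\theta_u\psi(u)$. This vector therefore also satisfies eqn. 12.

The number $\Gamma$ is the duality gap of $w_\alpha=\sum_u\alpha_u\psi(u)$ for the objective $mF$. Hence $\|w_\alpha-w^*\|^2\le2\Gamma$. The triangle inequality finishes the proof. □

**Proof of Theorem 2:** Let $P=d^\ell$, with $d$ large. Split the points into batches of $\vartheta P$, for a small constant $\vartheta$. For one batch we use two kinds of items. Each point $z$ is an item with a large constant weight $c$. Each $j\in[d]^\ell$ gives an item $u_j=(W_j\mathbf e_{j_1},\mathbf e_{j_2},\dots,\mathbf e_{j_\ell})$ of weight $2^\ell$, where the $\mathbf e_i$ are the standard basis vectors. Thus $m=O(cP)$. Hidden constants below depend only on $\ell$.

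For $j\ne j'$ we have $G(u_j,u_{j'})=0$. Also $\sum_j2^\ell G(u_j,z)=sW(z)$, where $s=(2e^{-1}\sqrt d\sinh d^{-1/2})^\ell=\Theta(1)$. Choose

$$\alpha_{u_j}=2^\ell,\qquad\alpha_z=\min\{c,\,(1-sW(z))_+/\lambda\}.$$

We bound the expected gap $\Gamma$ for this choice.

*Items $z$.* Here $g_z=\lambda\alpha_z+sW(z)+\zeta_z$, with $\zeta_z=\sum_{z'\ne z}\alpha_{z'}G(z,z')$. The gap term vanishes when $\zeta_z=0$ and is $c$-Lipschitz in $\zeta_z$.

For one block, $e^{\langle z^t,z'^t\rangle}=\prod_i(\cosh\frac1d+d\,z^t_iz'^t_i\sinh\frac1d)$, and the hyperbolic sine keeps the terms of odd degree. So $G$, as an integral operator under the uniform measure, has eigenvalues between $0$ and $O(1/P)$ and has trace $\lambda$. Consequently $\mathbb EG(z,z')^2=O(1/P)$ and $\mathbb E_z(\mathbb E_{z'}\alpha_{z'}G(z,z'))^2=O(c^2/P^2)$.

Given $z$, the summands of $\zeta_z$ are independent. Hence $\mathbb E\zeta_z^2=O(c^2\vartheta)$. These items contribute $O(c^2\vartheta^{3/2}P)$ to $\mathbb E\Gamma$.

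*Items $u_j$.* Here $g_{u_j}=2^\ell\lambda+\zeta_j$, with $\zeta_j=\sum_z\alpha_zG(u_j,z)$. Since $2^\ell\lambda=(1-e^{-2})^\ell<1$, the gap term satisfies

$$2^\ell(g_{u_j}-1)_+=O\big((\mathbb E\zeta_j)^2+(\zeta_j-\mathbb E\zeta_j)^4\big).$$

The functions $G(u_j,\cdot)$ are orthogonal and bounded by $O(P^{-1/2})$. Bessel's inequality gives $\sum_j(\mathbb E\zeta_j)^2=O(c^2\vartheta^2P)$. Independence gives a fourth central moment of $O(c^4\vartheta^2)$ for each $j$. Altogether $\mathbb E\Gamma=O(c^4\vartheta^{3/2}P)$.

*Recovering the values.* Keep only the cubic term of each hyperbolic sine. This shows that $G$ dominates $(6e)^{-\ell}$ times the matrix with entries $\prod_t\langle u^t,u'^t\rangle^3$. With probability $1-o(1)$, the off-diagonal entries of that matrix are at most $P^{-3/2+o(1)}$ in absolute value. In that event the least eigenvalue of $G$ is $\Omega(1)$.

On this event, Lemma 3 bounds the expected mean of $(\theta_z-\alpha_z)^2$ over the batch by $O(\epsilon c/\vartheta+c^4\sqrt\vartheta)$. By Chebyshev's inequality, truncation at $c$ affects an expected fraction $O(c^{-2})$ of the points.

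Run the solver for $W$ and for $-W$. This yields estimates of $(1+sW(z))_+-(1-sW(z))_+$, which increases in $W(z)$ with slope at least $s$ and can be inverted. Choosing $c$ large, then $\vartheta$ small, then $\epsilon$ small proves the theorem. □

**Proof of Theorem 3:** Put $d=\lceil N^a\rceil$ and $\ell=\lceil5/a\rceil$. One trial uses $\ell d$ fresh coordinates of the given vectors. Generate $N$ further independent pairs with correlation $\varrho$, and shuffle all $3N$ vectors. Divide each vector by $\sqrt d$ and cut it into $\ell$ blocks. This gives $3N$ items, and we assign each the weight $2^\ell\lceil1/\lambda\rceil$. Thus $m=\Theta(N)$.

With probability $1-o(1)$, all block inner products between distinct items are within $O(\sqrt{\log N/d})$ of their means. Entries of $G$ between unrelated items are then $o(N^{-2})$. Entries within a pair are $\lambda'+o(1)$, where $\lambda'=(e^{-1}\sinh\varrho)^\ell<\lambda$. The least eigenvalue of $G$ is therefore at least $\lambda-\lambda'-o(1)$.

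Choose $\alpha_u=1/\lambda$ for unpaired items and $\alpha_u=1/(\lambda+\lambda')$ for paired items. Then every $g_u=1+o(1)$, so $\Gamma=o(N)$.

Classify each item as paired or unpaired by rounding $\theta_u$ to the nearer of these two values. By Lemma 3, the expected number of mistakes is $O(\epsilon N)+o(N)$. For small $\epsilon$ this is at most $N/10$.

Because of the shuffle, the $N-2$ unpaired items all have the same error probability. So do the $2N+2$ paired items, since the hidden pair has the same distribution as the generated pairs. Every given vector is therefore misclassified with probability at most $1/9$.

Given the identity of the hidden pair, the trials are independent. A majority vote over $O(\log N)$ trials classifies all $N$ vectors correctly with probability $1-o(1)$, and this reveals the pair. □
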